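# A CIRCLE OF PURE STATES IN A FINELY TUNED THREE-DIMENSIONAL SPIN GLASS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct a two-pattern model of Hopfield type on $\mathbb Z^d$, $d\ge3$, with finitely many Ising spins per site, nearest-neighbour interactions, and finitely dependent random single-site weights. At every sufficiently low temperature it has a circle of pure states, any two of which are incongruent unless related by the spin flip. With free boundary conditions the Gibbs measures converge almost surely, and the limit gives weight zero to every class of symmetry-related states. For almost all parameters in this range, the limit is the uniform mixture over the circle and has a continuous overlap distribution. At one temperature, the same holds for an ordinary zero-field Ising model with bounded, finitely dependent nearest-neighbour couplings of periodic law. Chaotic pairs reappear under sparse, remote, disorder-independent constraints. Both models are finely tuned, and we make no claim about the Edwards–Anderson model.

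## 1. Introduction: a rotation symmetry that the sample does not break

Bovier, van Enter and Niederhauser [BEN] showed that the mean-field Hopfield model with two Gaussian patterns has a circle of pure states. The circle comes from a rotation symmetry of the law of the disorder. A finite sample violates this symmetry and selects one pair of states, which changes chaotically with the volume. A Potts version was treated in [ES].

Their model was meant to illuminate two questions about short-range systems. The first is whether infinitely many incongruent pure states can exist in three dimensions; Fisher and Huse [FH] argued that they cannot in realistic spin glasses. The second concerns a conjecture of Newman and Stein [NS], which [BEN] formulates for disordered lattice systems in general: a large sample should put nearly all its weight on one class of states related by exact symmetries.

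The mechanism of [BEN] is not expected to survive on $\mathbb Z^3$. The fluctuations that select a pair have size $L^{d/2}$ in a box of side $L$, while a slow rotation costs only $L^{d-2}$ (compare [AW]). White and Fisher [WF] gave heuristic arguments for many states in layered models with $d>3$, and in a three-dimensional model with hierarchically arranged couplings. They asked how short-ranged both the interactions and their correlations can be. The review [NRS] distinguishes four scenarios, according to whether the metastate is dispersed and whether its Gibbs states contain more than one symmetry class. It lists all four as open possibilities.

We construct a finite-range model with finitely dependent disorder in which the circle exists already for $d=3$, and in which the general form of the conjecture fails. Its metastate is concentrated on a single, continuous mixture. We know of no earlier example of this scenario with finite spin space and finite range.

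Let us define the model. We identify $\mathbb R^2$ with $\mathbb C$, write $\mathbb T$ for the unit circle, and put $B_L=[-L,L]^d\cap\mathbb Z^d$. Each edge $(x,y)$, $y=x+e_i$, carries $K$ *links* $a$, with *tail* $x$ and *head* $y$. The disorder $\omega$ consists of the following independent variables:

- a pattern $\xi_x$ at each site, uniform on $\mathbb T$ (the direction of the Gaussian vector of [BEN]);
- a dilution variable $b_a\in\{0,1\}$ on each link, with $\mathbb P[b_a=1]=p$;
- an odd integer $h_a$, with $\mathbb P[h_a=2j-1]=2^{-j}$ for $j\geq1$;
- a noise $(\eta_a,\eta_a')\in\mathbb C^2$, with density $1+\operatorname{Re}\eta$ relative to the uniform law on the sphere $|\eta|^2+|\eta'|^2=1/4$.

The patterns enter only through a noisy Hebb rule,
$$(J_a,J'_a)=b_a\,(\xi_x\bar\xi_y)^{h_a}\,(\eta_a,\eta'_a).\tag{1.1}$$

Each site $x$ carries a marked Ising spin $\sigma_x$. Each link has four Ising spins $s^1_a,s^2_a,\tau^1_a,\tau^2_a$ at its tail and two, $t^1_a,t^2_a$, at its head. The Hamiltonian with free boundary conditions is
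$$H_\Lambda=-\sum_{a\subset\Lambda}\big(s^1_at^1_a+s^1_at^2_a+s^2_at^1_a-s^2_at^2_a+\tau^1_a\tau^2_a\big).\tag{1.2}$$

The $1+6dK$ spins at $x$ have the following a priori law $\alpha_x[\omega]$. Draw $u$ uniformly from $\mathbb T$, and draw the $\tau$'s as fair signs. Then draw the other spins independently, with means $[\,\cdot\,]$ given by
$$\begin{gathered}[\sigma_x]=\tfrac12\operatorname{Re}u,\qquad [s^1_a]+i[s^2_a]=(\bar J'_a+\tau^1_a\tau^2_a\bar J_a)\,u^{h_a},\\ [t^1_a+t^2_a]+i[t^1_a-t^2_a]=u^{h_a}.\end{gathered}\tag{1.3}$$
Finally forget $u$. This imitates the product states of [BEN], linearized and averaged over the circle.

Every spin has conditional mean at most $1/\sqrt2$ in modulus, so $\alpha_x$ is uniformly positive. It does not depend on the temperature. It is invariant under the flip of all spins, because the $h_a$ are odd. The finite volume Gibbs measure is
$$\mu_\Lambda=Z_\Lambda^{-1}e^{-\beta H_\Lambda}\prod_{x\in\Lambda}\alpha_x .$$
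A *pure state* is an extremal infinite volume Gibbs measure.

Our standing assumption is
$$d\ge3,\qquad \tfrac12\le p<1,\qquad K\tanh^2\beta\ge K_0,\tag{1.4}$$
where $K_0\geq 2$ is an absolute constant fixed in Section 3. For fixed $K>K_0$, this covers all sufficiently low temperatures. We write $\operatorname{Av}_x$ for $\lim_{L\to\infty}|B_L|^{-1}\sum_{x\in B_L}$.

**Theorem 1:** *Assume (1.4). For almost every $\omega$ there are pure states $\mu^\vartheta[\omega]$, $\vartheta\in\mathbb R/2\pi\mathbb Z$. They are translation covariant and continuous in $\vartheta$, and $\mu^{\vartheta+\pi}$ is the spin flip of $\mu^\vartheta$. There are non-random constants $q\ge 9/10$ and $q',c>0$ such that, for all $\vartheta,\vartheta'$:*

*(i) $\operatorname{Av}_x\xi_x\sigma_x=\frac q4e^{i\vartheta}$, almost surely under $\mu^\vartheta$.*

*(ii) $\operatorname{Av}_x\sigma_x\sigma'_x=\frac q8\cos(\vartheta-\vartheta')$, almost surely under $\mu^\vartheta\otimes\mu^{\vartheta'}$.*

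*(iii) The states are incongruent unless $\vartheta-\vartheta'\in\pi\mathbb Z$. More precisely,*
$$\operatorname{Av}_x\big(\mu^\vartheta(\sigma_x\sigma_{x+e_1})-\mu^{\vartheta'}(\sigma_x\sigma_{x+e_1})\big)^2=\frac{q'}{32}\sin^2(\vartheta-\vartheta').$$

*(iv) The states are massless: $\sum_{x\in B_{2L}}\mathbb E\,|\operatorname{Cov}_{\mu^\vartheta}(\sigma_0,\sigma_x)|\ge cL^2$ for all $L\geq1$.*

Call a map of the configuration space *local* if each output spin depends on finitely many input spins. The rule may vary with the position and with $\omega$. Gauge transformations, lattice symmetries and flips of arbitrary sets of spins are all local. The *class* of a state is the set of its images under local maps.

**Theorem 2:** *Assume (1.4).*

*(i) There is a Gibbs state $\mu[\omega]$ such that $\mu_{\Lambda_n}\to\mu$ almost surely, for each deterministic sequence $\Lambda_n\uparrow\mathbb Z^d$. Its decomposition into pure states gives weight zero to every class.*

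*(ii) For each $\beta$ and Lebesgue-almost every $p$, and also for almost every $p$ and almost every $\beta$,*
$$\mu=\frac1{2\pi}\int_0^{2\pi}\mu^\vartheta\,d\vartheta\qquad\text{almost surely}.\tag{1.5}$$

*(iii) The free energy has extensive fluctuations: $\operatorname{Var}(\ln Z_{B_L})\ge c\,|B_L|$ for some $c>0$ and all $L\geq1$.*

Part (iii) shows that the disorder cannot be removed by a gauge transformation. We call $(p,\beta)$ *regular* if (1.4) and (1.5) hold.

**Corollary 3:** *For regular parameters and free boundary conditions, the Aizenman–Wehr metastate and the empirical metastate both equal the point mass at the mixture (1.5). Under $\mu\otimes\mu$, the overlap $\operatorname{Av}_x\sigma_x\sigma'_x$ has the non-random density $\pi^{-1}\big((q/8)^2-r^2\big)^{-1/2}$ on $|r|<q/8$.*

This is immediate from Theorems 1 and 2. At a fixed temperature, the random a priori weights can be replaced by ordinary couplings.

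**Theorem 4:** *For each $d\ge3$ there are an integer $\ell$ and bounded random nearest-neighbour couplings $I_{ij}$ on $\mathbb Z^d$, some of them zero, with finite range of dependence and $\ell\mathbb Z^d$-invariant law, such that the following holds. At inverse temperature one, the Ising model $-\sum I_{ij}S_iS_j$ satisfies the conclusions of Theorem 1, Theorem 2(i), formula (1.5) and Corollary 3. Here $\sigma_x$ is a marked spin in the cell $\ell x+[0,\ell]^d$, volumes are unions of cells, and translations are by $\ell\mathbb Z^d$.*

The proofs rest on two exact identities. First, for each realization the Gibbs states correspond bijectively to those of a rotation invariant rotor model. Second, that rotor model satisfies Nishimori's condition [Ni] *at all temperatures simultaneously*, although the law of the disorder is fixed.

The closest earlier construction is that of van Enter, Külske and Opoku [EKO]. By discretizing the non-random XY model, they obtained uncountably many ergodic states for a finite spin space, with an interaction of infinite range. Exact equivalences between discrete and continuous spins with truncated weights go back to [DMNS]. Our proof of long-range order is the random path argument of [AMMSS] and [GS]. The argument for almost all parameters is in the spirit of [FP] and [EM].

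Section 2 contains the two identities. Section 3 proves Theorem 1 and Theorem 2(i), and Section 4 completes Theorem 2. Theorem 4 is proved in Section 5. In Section 6 we obtain the other two many-state scenarios of [NRS] in the same models, using remote constraints in place of standard boundary conditions.

**Remark:** The law of the disorder is chosen so that the $L^{d/2}$ fluctuations are exactly the same in all the states $\mu^\vartheta$. This is why the arguments of [FH] and [AW] do not apply. Our results show that finite range, finite spin space and short-range disorder do not by themselves limit the number of states or force a selection among them. We do not expect them to persist under generic perturbations.

## 2. Hidden rotors

We start with a general form of the decoration transformation [F]. Consider countably many variables, each taking values in a compact metric space with a reference measure. Their weight is a formal product of continuous, strictly positive factors. Each factor involves finitely many variables, and each variable occurs in finitely many factors.

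**Lemma 2.1:** *Split the variables into families $X$ and $Y$. Suppose that $Y$ is a disjoint union of finite groups, and that no factor involves two groups. Integrating over each group defines a reduced system for $X$. Taking the $X$-marginal is then an affine bijection between the Gibbs measures of the two systems. Its inverse draws the groups independently from their conditional laws given $X$.*

**Proof:** Let $\Delta$ be a finite set of $X$-variables. Let $G$ be a finite collection of groups that includes all those sharing a factor with $\Delta$.

In a Gibbs measure of the full system, the DLR equations for finitely many groups show that the groups are independent given $X$, with the stated laws. The DLR equation for $\Delta\cup G$, integrated over $G$, is the reduced equation for $\Delta$.

Conversely, start from a reduced Gibbs measure and draw the groups. The conditional laws of the groups outside $G$ do not involve $X_\Delta$. Conditioning on these groups therefore does not change the law of $X_\Delta$ given the rest of $X$. This gives the DLR equation for $\Delta\cup G$, and such sets exhaust the variables. ◇

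Define $\varphi\in(0,\pi/4)$ by $\tan\varphi=\tanh\beta$. For a link $a$ from $x$ to $y$ and $u\in\mathbb T^{\mathbb Z^d}$, put
$$\psi_a=u_x\bar u_y,\qquad z_a=\sin\varphi\,(J_a\sin\varphi+J'_a\cos\varphi),\qquad W_a(u)=1+\operatorname{Re}\big(\bar z_a\psi_a^{h_a}\big).\tag{2.1}$$
Note that $\frac12\le W_a\le\frac32$. The *rotor model* has weight $\prod_aW_a$ and uniform reference measures. It is invariant under global rotations. We write $\nu_\Lambda$ for its free measure in $\Lambda$, and $\gamma_\Lambda(\cdot\,|\,v)$ for its measure with boundary condition $v$.

**Proposition 2.2:** *For every $\omega$ and $\beta$ there is an affine bijection from the Gibbs measures of the rotor model to those of the spin model. It is given by a continuous local kernel. Under this kernel the $\sigma_x$ are independent given $u$, with means $\frac12\operatorname{Re}u_x$, and $u\mapsto-u$ corresponds to the spin flip. The kernel maps $\nu_\Lambda$ to $\mu_\Lambda$ away from the boundary of $\Lambda$. The two free partition functions differ by a non-random factor.*

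**Proof:** Keep the variable $u_x$ used in the definition of $\alpha_x$. This gives a joint system of rotors and spins. Lemma 2.1, with the single rotors as groups, reduces it to the spin model.

Now apply the lemma with different groups: each $\sigma_x$, and the six spins of each link. The quantity
$$C=s^1(t^1+t^2)+s^2(t^1-t^2)$$
takes only the values $\pm2$, as in [CHSH]. Hence
$$e^{\beta C}=\cosh(2\beta)\big(1+\tfrac12\tanh(2\beta)\,C\big),\qquad \tfrac12\tanh2\beta=\sin\varphi\cos\varphi.\tag{2.2}$$
By (1.3), the a priori mean of $C$ given $u$ and $\varepsilon=\tau^1\tau^2$ is $\operatorname{Re}\big((\bar J'_a+\varepsilon\bar J_a)\psi_a^{h_a}\big)$. Averaging over $\varepsilon$ with weight $e^{\beta\varepsilon}$ produces a factor $\cosh\beta$ and replaces $\varepsilon$ by $\tan\varphi$. The link therefore contributes $\cosh\beta\cosh(2\beta)\,W_a(u)$.

In a finite volume, the spins of links not contained in $\Lambda$ sum to one. The remaining assertions follow from (1.2) and (1.3). ◇

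An affine bijection preserves purity. The next lemma explains the role of the spins $\tau$.

**Lemma 2.3:** *Let $\pi_\beta$ be the uniform law on the disc of radius $\frac12\sin\varphi$. Given $\xi$, $h_a$ and $b_a=1$, the variable $z_a$ has density $1+\operatorname{Re}\big(\bar z\,(\xi_x\bar\xi_y)^{h_a}\big)$ relative to $\pi_\beta$.*

**Proof:** Write $w=(\xi_x\bar\xi_y)^{h_a}$. By (1.1), the pair $(J,J')$ has density $1+\operatorname{Re}(\bar Jw)$ on the sphere. Introduce the rotated coordinates
$$\zeta=J\sin\varphi+J'\cos\varphi,\qquad\zeta'=J\cos\varphi-J'\sin\varphi .$$
Then $z=\zeta\sin\varphi$ and $J=z+\zeta'\cos\varphi$. Under the uniform law on the sphere, $\zeta$ is uniform on the disc of radius $\frac12$, and $\zeta'$ has conditional mean zero given $\zeta$. Integrating out $\zeta'$ proves the claim. ◇

We call $(h_a,z_a)$ the *data* of the link $a$, and write $\mathcal D$ for the sigma-algebra generated by all data. Given $\xi$, the data of different links are independent. By Lemma 2.3 their likelihood is $W_a(\xi)$, relative to a law that does not depend on $\xi$. This includes the case $b_a=0$, where $z_a=0$ and $W_a=1$. Bayes' formula gives
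$$\nu_\Lambda=\mathbb P[\,\xi_\Lambda\in\cdot\mid\text{data of the links in }\Lambda\,],\qquad \gamma_\Lambda(\cdot\,|\,\xi)=\mathbb P[\,\xi\in\cdot\mid\mathcal D,\xi_{\Lambda^c}].\tag{2.3}$$

Let $\mathcal T=\bigcap_\Lambda\sigma(\mathcal D,\xi_{\Lambda^c})$. By forward and backward martingale convergence, almost surely along any fixed sequence $\Lambda\uparrow\mathbb Z^d$,
$$\nu_\Lambda\to\nu:=\mathbb P[\xi\in\cdot\mid\mathcal D],\qquad\gamma_\Lambda(\cdot\,|\,\xi)\to\rho=\rho_\xi:=\mathbb P[\xi\in\cdot\mid\mathcal T].\tag{2.4}$$
Both limits are translation covariant Gibbs measures, and $\nu$ is rotation invariant.

We use some standard facts [Ge, Chapter 7]. For any Gibbs measure $\nu$ and $\nu$-almost every $v$, the limit $\rho_v=\lim\gamma_{B_L}(\cdot\,|\,v)$ is pure, and $\nu=\int\rho_v\,\nu(dv)$ is the unique decomposition into pure states. Pure states are tail trivial, and so are products of two of them. Since $\xi$ has law $\nu$ given $\mathcal D$, it follows that $\rho$ is almost surely pure.

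Two further consequences will be needed. As $\rho$ is a conditional law, every bounded $f$ satisfies
$$\mathbb E\big[\,\overline{f(\xi)}\,\rho(f)\big]=\mathbb E|\rho(f)|^2.\tag{2.5}$$
Moreover, rotating all the patterns preserves $\mathbb P$, leaves the data unchanged, and rotates $\rho$. This statistical symmetry gives
$$\mathbb E[\xi_0\rho(u_0)]=\mathbb E[\rho(u_0)^2]=\mathbb E[\rho(u_0u_{e_1})^2]=0.\tag{2.6}$$

## 3. Long-range order

Set $q=\mathbb E|\rho(u_0)|^2$ and $q'=\mathbb E|\rho(u_0u_{e_1})|^2$.

**Proposition 3.1:** *There is an absolute constant $K_0$ such that (1.4) implies $q\ge9/10$ and $q'>0$.*

**Proof:** Benjamini, Pemantle and Peres [BPP] constructed a random infinite oriented path $\Gamma$ from the origin in $\mathbb Z^3$ with the following property: the number $N$ of edges shared by two independent copies has an exponential tail. We regard $\Gamma$ as a path in $\mathbb Z^d$. Fix $\epsilon\in(0,1)$ with $E(1+\epsilon)^N\le10/9$, and put $K_0=256/\epsilon$.

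Let $v=\int|z|^2d\pi_\beta=\frac18\sin^2\varphi$, so that $v\ge\frac1{16}\tanh^2\beta$. For an edge $e=(x,y)$ define
$$Y_e=\frac4{Kpv}\sum_{a\text{ on }e}\mathbf 1_{\{h_a=1\}}\,z_a .$$
Given $\xi$, these variables are independent. The event $h_a=b_a=1$ has probability $p/2$. Conditionally on it, Lemma 2.3 shows that $z_a$ has mean $\frac v2\xi_x\bar\xi_y$ and second absolute moment $v$. Therefore
$$\mathbb E[Y_e\mid\xi]=\xi_x\bar\xi_y,\qquad\mathbb E\big[|Y_e|^2\mid\xi\big]\le1+\frac8{Kpv}\le1+\epsilon .$$

Average over the first $n$ steps of the path:
$$U_n=E_\Gamma\Big[\xi_{\Gamma_n}\prod_{e\in\Gamma[0,n]}Y_e\Big]=\xi_0\,E_\Gamma\Big[\prod_{e=(x,y)\in\Gamma[0,n]}Y_e\,\bar\xi_x\xi_y\Big].$$
The factors in the last product have conditional mean one. Thus $\mathbb E[\bar\xi_0U_n]=1$, and $\mathbb E|U_n|^2\le E(1+\epsilon)^N\le10/9$.

For $n>dL$, the variable $U_n$ is measurable with respect to $\mathcal D$ and $\xi_{B_L^c}$. By (2.3) and the Cauchy–Schwarz inequality, $\mathbb E|\gamma_{B_L}(u_0|\xi)|^2\ge9/10$. Letting $L\to\infty$ gives $q\ge9/10$.

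By (2.5), $\mathbb E\rho(|u_0-\xi_0|^2)=2-2q\le1/5$. Hence
$$\mathbb E|\rho(u_0u_{e_1})-\xi_0\xi_{e_1}|\le2/\sqrt5<1,$$
which forces $q'>0$. ◇

**Proof of Theorem 1:** Let $\rho^\vartheta$ be the law of $e^{-i\vartheta}u$ under $\rho$, and let $\mu^\vartheta$ be its image under Proposition 2.2. These states are pure and covariant. They depend continuously on $\vartheta$, and adding $\pi$ flips the spins.

Draw $u,u'$ independently from $\rho$. The triple $(\omega,u,u')$ is stationary, so the spatial averages of
$$\xi_x\bar u_x,\qquad\xi_xu_x,\qquad u_x\bar u'_x,\qquad u_xu'_x$$
exist almost surely. For fixed $\omega$ they are tail measurable, hence equal to their means under $\rho\otimes\rho$. By the ergodicity of $\omega$, together with (2.5) and (2.6), these means are $q,0,q,0$.

Given the rotors, the $\sigma_x$ are independent with means $\frac14(e^{-i\vartheta}u_x+e^{i\vartheta}\bar u_x)$. The law of large numbers now yields (i) and (ii) for all angles.

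For $x\ne y$ we have
$$\mu^\vartheta(\sigma_x\sigma_y)=\tfrac18\operatorname{Re}\big[\rho(u_x\bar u_y)+e^{-2i\vartheta}\rho(u_xu_y)\big].\tag{3.1}$$
The ergodic theorem and (2.6) give (iii).

For (iv) we use an integration by parts of Mermin–Wagner type. Write $u_x=e^{i\theta_x}$ and $g_x=(1-|x|_\infty/L)_+$. Define
$$D=\sum_xg_x\frac{\partial}{\partial\theta_x},\qquad S=\sum_aD\ln W_a.$$
The DLR equations give $\rho^\vartheta(DF)=-\rho^\vartheta(FS)$ for smooth local $F$. Taking $F=1$ shows that $\rho^\vartheta(S)=0$. Taking $F=S$ and using $\mathbb Eh_a^2<\infty$, we get
$$\mathbb E\rho^\vartheta(S^2)\le C\sum_a\mathbb E[h_a^2]\,(g_x-g_y)^2\le C'L^{d-2}.$$

Now take $F=\sum_xg_xc_x\operatorname{Re}u_x$, with $c_x=-\operatorname{Im}(e^{-i\vartheta}\xi_x)$. By (2.5) and (2.6),
$$\mathbb E\rho^\vartheta(DF)=\frac q2\sum_xg_x^2\ge cL^d .$$
The Cauchy–Schwarz inequality gives $\mathbb E\operatorname{Var}_{\rho^\vartheta}F\ge c'L^{d+2}$. Since $F$ is the conditional mean of $2\sum g_xc_x\sigma_x$ given $u$, the variance of this sum under $\mu^\vartheta$ is at least as large. Expanding it and using translation covariance proves (iv). ◇

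**Proof of Theorem 2(i):** Convergence follows from (2.4) and Proposition 2.2, with $\mu$ the image of $\nu$.

Since $\nu$ is rotation invariant, a pure component of $\mu$ can be sampled as follows. Draw $v$ from $\nu$, draw an independent uniform angle $\vartheta$, and take the image of $\rho_v^\vartheta$. Its magnetization at $x$ is $\frac12\operatorname{Re}(e^{-i\vartheta}\rho_v(u_x))$. Almost surely some $\rho_v(u_x)$ is non-zero, because $\operatorname{Av}_x|\rho_v(u_x)|^2=q$.

Fix any state $\mu_*$. For states in its class, all magnetizations lie in the countable set
$$\{\mu_*(f): f\text{ local with values }\pm1\}.$$
For given $v$, only countably many $\vartheta$ are compatible with this. The class therefore has weight zero. ◇

## 4. Uniqueness of the circle

So far $\mu$ could be a mixture of many circles. We now show that, for almost every $p$, the patterns at infinity add nothing to the data except one angle.

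For a finite set $A$ of links, define $\nu^A$ and $\rho^A$ as in (2.4), but omit the data of $A$ from the conditioning. Equivalently, set $b_a=0$ for $a\in A$. These measures do not depend on the variables attached to the links of $A$. Multiplying them by $\prod_{a\in A}W_a$ and normalizing recovers $\nu$ and $\rho$.

**Lemma 4.1:** *Fix $\beta$. For almost every $p\in(0,1)$, almost surely,*
$$\rho^{\{a\}}(\psi_a^h)=\nu^{\{a\}}(\psi_a^h)\quad\text{for all links }a\text{ and all odd }h.\tag{4.1}$$

**Proof:** For $|m|\le1$ let
$$\Phi(m)=\int(1+\operatorname{Re}\bar zm)\ln(1+\operatorname{Re}\bar zm)\,\pi_\beta(dz).$$
This function is strictly convex and non-negative, and it vanishes only at $0$. Put
$$\Delta_a(p)=\mathbb E\,\Phi\big(\rho^{\{a\}}(\psi_a^{h_a})\big)-\mathbb E\,\Phi\big(\nu^{\{a\}}(\psi_a^{h_a})\big).$$
By Jensen's inequality $\Delta_a\ge0$, with equality only if (4.1) holds for $a$.

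Let $F_L(p)$ be the expected logarithm of the free rotor partition function in $B_L$. Let $F_L^+(p)$ be the same with boundary condition $\xi$. Both are polynomials in $p$, and $|F^+_L-F_L|\le CL^{d-1}$.

The derivative $F_L'$ is the sum, over the links $a$, of the expected change of the logarithm when $b_a$ goes from $0$ to $1$. This change is $\ln(1+\operatorname{Re}\bar z_am_a)$, where $m_a$ is the Gibbs mean of $\psi_a^{h_a}$ with the link $a$ removed. By Bayes' formula and Lemma 2.3, the new value $z_a$ has density $1+\operatorname{Re}\bar zm_a$, given $h_a$ and the other data in $B_L$. Hence
$$F_L'(p)=\sum_{a\subset B_L}\mathbb E\,\Phi(m_a).\tag{4.2}$$
The same formula holds for $F_L^+$. There one also conditions on $\xi_{B_L^c}$, and the boundary links add non-negative terms.

By Jensen's inequality, each term of (4.2) is at most $\mathbb E\Phi(\nu^{\{a\}}(\psi_a^{h_a}))$. The corresponding term for $F_L^+$ is at least $\mathbb E\Phi(\rho^{\{a\}}(\psi_a^{h_a}))$. Thus
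$$\sum_{a\subset B_L}\int_0^1\Delta_a(p)\,dp\le\int_0^1(F_L^+-F_L)'\,dp\le2CL^{d-1}.$$
Since $\Delta_a$ is translation invariant, it vanishes for almost every $p$. ◇

The function $\Delta_a$ is jointly measurable in $(p,\beta)$, being a limit of finite volume quantities. By Fubini's theorem, (4.1) therefore also holds for almost every $p$ and almost every $\beta$.

**Proof of Theorem 2(ii):** Assume (4.1). Let $A$ be finite and $a\in A$. The event that $b$ vanishes on $A\setminus\{a\}$ has positive probability and is independent of the remaining disorder. Conditioning (4.1) on it gives $\rho^A(\psi_a^h)=\nu^A(\psi_a^h)$, and so $\rho^A(W_a)=\nu^A(W_a)$ almost surely.

Write $A=\{a_1,\dots,a_n\}$ and $A_j=\{a_j,\dots,a_n\}$. Restoring the links one at a time, we find
$$\rho^A\Big(\prod_{a\in A}W_a\Big)=\prod_{j=1}^n\rho^{A_j}(W_{a_j})=\prod_{j=1}^n\nu^{A_j}(W_{a_j})=\nu^A\Big(\prod_{a\in A}W_a\Big).\tag{4.3}$$
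Condition on $\xi$ and on the links outside $A$, which fixes $\rho^A$ and $\nu^A$. Then (4.3) holds for every choice of the odd integers $h_a$ and for almost every $(z_a)_{a\in A}$ in a polydisc. Both sides are polynomials in the $z_a$ and $\bar z_a$. Comparing coefficients shows that $\rho^A$ and $\nu^A$ agree on all products $\prod_{a\in A}\psi_a^{j_a}$ in which each $j_a\in\mathbb Z$ is odd or zero.

Take $A$ to be the set of all links in a cube $B$. Since $K\ge2$, these products include every monomial $\prod_{(x,y)\subset B}(u_x\bar u_y)^{j_{xy}}$ with integer exponents. Such monomials span a dense subspace of the continuous, rotation invariant functions of $u_B$. The weight $\prod_{a\in A}W_a$ is itself one of these functions. It follows that $\rho$ and $\nu$ agree on all continuous, local, rotation invariant functions.

As $\nu$ is rotation invariant, this means that $\nu=\frac1{2\pi}\int\rho^\vartheta d\vartheta$. Proposition 2.2 turns this identity into (1.5). ◇

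**Proof of Theorem 2(iii):** The $b_a$ are independent, so the computation leading to (4.2) gives
$$\operatorname{Var}(\ln Z_{B_L})\ge\sum_a\operatorname{Var}\big(\mathbb E[\ln Z_{B_L}\mid b_a]\big)=p(1-p)\sum_{a\subset B_L}\big(\mathbb E\Phi(m_a)\big)^2 .$$
By Jensen's inequality, $\mathbb E\Phi(m_a)$ can only decrease if we retain the data of just one other link $a'$ on the same edge. On the event $h_a=h_{a'}=b_{a'}=1$, the conditional mean is then $z_{a'}/2\ne0$. Each term is therefore bounded below by the same positive constant. ◇

## 5. Nearest-neighbour couplings

To prove Theorem 4 we replace each site by a finite piece of a nearest-neighbour Ising model. Approximate representations of this kind are known for Boltzmann machines [LB] and for universal spin models [DC]. Here the representation must be exact.

Let $Q=[0,\ell]^d\cap\mathbb Z^d$. We mark $k=1+4dK$ sites of $Q$ as *terminals*: one in the interior of $Q$, and $2K$ in the relative interior of each face, at matching positions on opposite faces. The other interior sites are called *auxiliary*.

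**Lemma 5.1:** *Let $d\ge3$ and $M>3$. There are $\ell$ and a choice of terminals with the following property. For every even function $V:\{\pm1\}^k\to[3,M]$ there are nearest-neighbour couplings $I(V)$, each joining an auxiliary site to an auxiliary site or a terminal, such that*
$$\sum_{\text{auxiliary spins}}\exp\Big(\sum I_{ij}S_iS_j\Big)=c(V)\,V(\text{terminal spins}),\qquad c(V)>0.$$
*The map $V\mapsto I(V)$ can be chosen bounded and Borel measurable.*

**Proof:** First ignore the geometry, and call the terminal spins $S_1,\dots,S_k$. For each $r\in\{\pm1\}^k$ with $r_1=1$, introduce a spin $T_r$ and a parameter $w_r\in[2,M+1]$. Put
$$f_r=\lambda\sum_{i\ge2}(r_iS_i-S_1)+\tfrac12\ln(w_r-1)\,S_1 .$$
Up to an additive constant, $\sum_r(T_r+S_1)f_r$ is a pair interaction without field. Summing its exponential over the $T_r$ gives $\prod_r(1+e^{2S_1f_r})$. As $\lambda\to\infty$, this tends to $w_{S_1S}$, uniformly in $w$. Fix $\lambda$ so that the error is at most $1/2$.

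Next take the complete graph on the spins $S_i$ and $T_r$. Replace each vertex by a tree, in such a way that all degrees become at most three and $S_i$ is a leaf of its tree. Since $d\ge3$, the resulting graph can be drawn in a cube without crossings, using axis-parallel polygonal arcs with rational corners. The terminals can be put in the required positions, with everything else in the interior. After scaling and refining, the arcs are lattice paths in $Q$.

On each path that represents an edge of the complete graph, give one lattice edge the original coupling. Give all the other edges of the drawing the coupling $\kappa$, and all unused edges the coupling zero. Divide the weight by $e^\kappa$ for each $\kappa$-edge. As $\kappa\to\infty$, only the configurations that are constant on each tree survive.

For large fixed $\kappa$, summing over the auxiliary spins therefore gives, after normalization, an even function $\Psi(w)$ of the terminals. It is continuous in $w$ and satisfies $\|\Psi(w)-w\|_\infty\le1$.

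The map $w\mapsto V+w-\Psi(w)$ sends $[2,M+1]^{2^{k-1}}$ into itself. By Brouwer's theorem it has a fixed point, at which $\Psi(w)=V$. The lexicographically smallest point of the compact set $\Psi^{-1}(V)$ is a Borel choice. ◇

**Proof of Theorem 4:** Fix $K>K_0$ and regular parameters $(p,\beta)$. Apply Lemma 2.1 to the spin model, taking all the spins $s$ and $\tau$ at one site as a group.

The reduced system has one factor $V_x$ for each site. This factor depends on $\sigma_x$ and on the $4dK$ spins $t$ of the links that meet $x$. It is even, and it lies between two non-random positive constants. After multiplication by a constant, it takes values in some $[3,M]$. It depends on $\omega$ only through the variables $(J_a,J'_a,h_a)$ of those links.

Place $\sigma_x$ at the interior terminal of $\ell x+Q$. Place the $2K$ spins $t$ of each edge at the terminals of the corresponding face. Equip the cell with the couplings $I(V_x)$. These couplings are bounded and finitely dependent, and their law is $\ell\mathbb Z^d$-invariant.

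Use Lemma 2.1 once more, with the auxiliary spins of each cell as a group. The remaining non-terminal spins are decoupled and form groups of size one. We obtain an affine bijection between the Gibbs measures of the two spin models. It is given by a local kernel, commutes with translations and the spin flip, and preserves the joint law of the $\sigma_x$.

The kernel also matches the free measures away from the boundary. Indeed, by (2.2), summing $e^{\beta C}$ over two unweighted spins $t^1,t^2$ gives a constant. All the assertions therefore transfer. ◇

## 6. Volume dependence, chaotic pairs

Finally we show that the selection mechanism of [BEN] returns under a sparse perturbation far from the origin. For a finite set $R\subset\mathbb Z^d$, let $G_R$ be the event that $\sigma_x=\sigma_{x+e_1}$ for all $x\in R$. This constraint is independent of the disorder and respects the spin flip.

If $R_n$ recedes to infinity and $\Lambda_n\uparrow\mathbb Z^d$, every limit point of $\mu_{\Lambda_n}(\cdot\mid G_{R_n})$ is a Gibbs state of the original model. The associated Aizenman–Wehr metastate is obtained by taking the limit in law of the pair $(\omega,\mu_{\Lambda_n}(\cdot\mid G_{R_n}))$ and conditioning on $\omega$.

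**Theorem 6.1:** *Consider the model of Section 1 with regular parameters, or the model of Theorem 4. For each of the following two alternatives, there are deterministic cubes $\Lambda_n\uparrow\mathbb Z^d$ and finite sets $R_n$ with $\operatorname{dist}(0,R_n)\to\infty$ that realize it.*

*(i) The metastate is not a point mass, and it is carried by mixtures of the $\mu^\vartheta$ with strictly positive densities.*

*(ii) The metastate is the law of $\frac12(\mu^\vartheta+\mu^{\vartheta+\pi})$, with $\vartheta$ uniform on $[0,\pi)$.*

**Proof:** By (3.1),
$$g_x(\vartheta):=\mu^\vartheta(G_{\{x\}})=\tfrac12+\tfrac1{16}\operatorname{Re}\big[\rho(u_x\bar u_{x+e_1})+e^{-2i\vartheta}\rho(u_xu_{x+e_1})\big]\in[\tfrac38,\tfrac58].$$
This random function has period $\pi$ and a bounded derivative. By the statistical symmetry, its law is invariant under shifts of $\vartheta$. Since $q'>0$, we have $\mathbb P[g_x(\vartheta)\ne g_x(\vartheta')]>0$ whenever $\vartheta-\vartheta'\notin\pi\mathbb Z$.

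Fix $N$ and take $R=\{x_1,\dots,x_N\}$. Let first $\Lambda\uparrow\mathbb Z^d$, and then send $x_N,\dots,x_1$ to infinity, one after the other. Because each $\mu^\vartheta$ is pure, for every local $f$ we have almost surely
$$\mu(f\mathbf 1_{G_R})-\frac1{2\pi}\int\mu^\vartheta(f)\prod_{j=1}^Ng_{x_j}(\vartheta)\,d\vartheta\longrightarrow0 .$$
Because $\mathbb P$ is mixing, the $g_{x_j}$ converge jointly in law to independent copies $g^{(j)}$ of $g_0$, which are also independent of $\omega$. The limiting metastate is thus the law of
$$\int\mu^\vartheta[\omega]\,\lambda_N(d\vartheta),\qquad\lambda_N(d\vartheta)\propto\prod_{j=1}^Ng^{(j)}(\vartheta)\,d\vartheta .$$
For $N=1$ the density is positive and genuinely random. Distinct densities give distinct states, by the uniqueness of the decomposition into pure states. This is alternative (i).

As $N\to\infty$, the processes
$$N^{-1/2}\sum_{j=1}^N\big(\ln g^{(j)}(\vartheta)-\mathbb E\ln g_0(0)\big)$$
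converge in law in $C(\mathbb R/\pi\mathbb Z)$, since their summands are centred, independent and uniformly Lipschitz. The limit is a continuous stationary Gaussian process whose increments have non-zero variance. A continuous Gaussian process on a compact metric space with non-degenerate increments has almost surely a unique maximizer [KP, Lemma 2.6]. By stationarity, the maximizer is uniformly distributed.

Realize the convergence almost surely on one probability space, as in [BEN, Section 3]. The $\pi$-periodic measures $\lambda_N$ then concentrate at the maximizer and its antipode, with equal weights. This is alternative (ii).

Convergence in law is metrizable here. In both cases a diagonal choice therefore replaces the iterated limits by one deterministic sequence $(\Lambda_n,R_n)$. ◇

The sets $R_n$ are very sparse, and we do not know whether fixing all the boundary spins also produces chaotic pairs. We also leave open whether (1.5) holds for all parameters satisfying (1.4).
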